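\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Adv}{\operatorname{Adv}}

\title[Networks with a Narrow First Layer]{Topologically Labeled Data: The Accuracy of Neural Networks with a Narrow First Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hajij and Istvan showed that a neural network on $\R^n$ whose first layer has $k<n$ neurons fails to separate some topologically labeled data. In this article we determine how large the failure can be. Consider evenly spread data with $d$ labels, margin $\gamma$, and box-counting dimension $s$ at the scale of the margin. We show that, on the worst such data, the best accuracy of these networks is
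\[
\frac1d+\gamma^{\frac{s(n-k)}{2n-k-1}+o(1)}
\]
for all $1\le k<n$ and $0<s\le n$. The later layers may have any depth and width. Finally, we show that the worst case already occurs for a disjoint union of convex discs.
\end{abstract}

\maketitle

\section{Introduction}

Topology gives simple reasons why an architecture can be wrong for a data set. Hajij and Istvan \cite{HI} proved that every topologically labeled data can be separated by some neural network. They also proved that this fails when the first layer has fewer neurons than the input has coordinates, whatever the remaining layers are \cite[Theorem 7.1]{HI}. Their proof finds two points with different labels that the first layer identifies.

Such an argument rules out a perfect classifier, but it does not say how much of the data is misclassified. A network that errs on one point in a million fails to separate the data, and so does a network that is no better than a guess.

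In this article we strengthen the theorem of Hajij and Istvan to a statement about accuracy, with the optimal exponent. We construct data whose classes are at distance $\gamma$ from each other, and on which no network with $k$ neurons in its first layer beats guessing by more than $\gamma^{\alpha-o(1)}$. Here
\begin{equation}\label{alpha}
\alpha=\frac{s(n-k)}{2n-k-1},
\end{equation}
$n$ is the ambient dimension, and $s$ is the dimension of the data at scale $\gamma$. Thus one missing neuron can lower the attainable accuracy from $1$ to almost chance. We also show that on every evenly spread data with these parameters, some such network beats guessing by $\gamma^{\alpha+o(1)}$. The precise statement is Theorem \ref{main}.

\section{Previous Work}

Obstructions for narrow networks appear in \cite{HS,Johnson,NMH}. Cai \cite{Cai} showed that a width below the input dimension prevents $L^p$ approximation for every activation. Yang \cite{Yang} extended the theorem of \cite{HI} to pairs of compact sets with nonzero linking degree, and Ren and Lim \cite{RL} studied linking obstructions for several architectures. These results decide whether separation or approximation is possible. Our question is how far above chance a network can get when it is not.

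Our work is also related to quantitative forms of the Cram\'er--Wold theorem. Zaitsev \cite{Zaitsev} showed that recovering a measure from its one-dimensional projections is unstable. Bobkov and G\"otze \cite{BG} bounded the Wasserstein distance by the power $2/(n+2)$ of its largest one-dimensional projection, and Niles-Weed and Shkrob \cite{NWS} proved this power optimal. These are the closest results we cite. They are the transport counterpart of our case $k=1$, $s=n$, where $\alpha=n/2$, and for $k=1$ our positive result is in essence the Plancherel argument of \cite{BG}. Further comparisons are in \cite{CFMW,Zighem} and, for projections of higher rank, in \cite{TM}. In classification there are two further requirements. The hard examples must have separated supports, and the bound should improve when the data have low dimension.

We borrow several techniques. The induction in Section \ref{positive} is the broad--narrow method of Bourgain and Guth \cite{BoGu}, with two families of narrow pieces as for the hyperbolic paraboloid \cite{GMO,DW}. For the broad part we use the argument behind the Radon maximal estimate of Oberlin and Stein \cite{OS}, and a frequency decomposition in the spirit of \cite{GWZ}. Hiding a direction by matching moments, as in Section \ref{negative}, is familiar from \cite{DKS,BLPR}. We match moments with Prouhet's partition \cite{Prouhet}.

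\section{Background}

We consider networks $Net=Net_1\circ f_1$ with
\[
f_1(x)=\sigma(Wx+b),\qquad W:\R^n\to\R^k\text{ linear},\qquad 1\le k<n.
\]
Here $Net_1$ is any network with activation $\sigma$ that ends in a softmax layer. The predicted label is the largest output coordinate, with ties broken by a fixed rule. We assume that $\sigma$ is continuous, is not a polynomial, and is strictly monotone on some interval. By \cite{LLPS}, for a continuous non-polynomial $\sigma$ the functions $\sigma(w\cdot x+b)$ span a dense subspace of $C(X)$ for every compact $X\subset\R^k$.

Throughout we put
\[
m=n-k,\qquad \theta=\frac{m}{n-1}\in(0,1],\qquad\text{so that}\qquad m+\theta=n\theta,\qquad \alpha=\frac{s\theta}{1+\theta}.
\]
For a finite complex measure $f$, let $\|f\|$ be the total mass of $|f|$, let $W_\#f$ be its image under $W$, and let $\hat f(\xi)=\int e^{-i\xi\cdot x}df(x)$. We identify integrable functions with measures, and we call the support of $\hat f$ the \emph{spectrum} of $f$. The \emph{projection norm} of a measure on $\R^n$ is
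\[
[f]=\sup\{\|W_\#f\| : W:\R^n\to\R^k\text{ linear}\}.
\]
If $\kappa$ is a finite measure, $T$ is an invertible affine map and $f\in L^1$, then
\begin{equation}\label{basic}
|\hat f|\le[f]\le\|f\|_1,\qquad [\kappa*f]\le\|\kappa\|\,[f],\qquad [f\circ T]=|\det T|^{-1}[f].
\end{equation}
The middle inequality also holds when $f$ is a measure.

For a function $f$ on $\R^j$, the Radon transform $Rf(\xi,\cdot)$ is the density of the image of $f$ under $x\mapsto\xi\cdot x$. Its Fourier transform is $\lambda\mapsto\hat f(\lambda\xi)$. For $j\ge k$ and $\HH_j=\{\xi\in\R^j:\xi_k=1\}$ we have the change of variables
\begin{equation}\label{polar}
\int_{\R^j}F=\int_{\HH_j}\int_\R F(\lambda\xi)\,|\lambda|^{j-1}\,d\lambda\,d\xi .
\end{equation}
We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Unless we say otherwise, $C$ depends only on $n$.

\section{Data In a Quantitative Setting}

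\subsection{Weighted Data}
Topologically labeled data in the sense of \cite{HI} determine disjoint compact classes $\D_1,\dots,\D_d\subset\R^n$, where we take $d\ge2$. We call the data \emph{weighted} if each $\D_j$ carries a Borel probability measure $\mu_j$. The labels are equally likely.

\subsection{Margin and Dimension}

\begin{definition}\label{data}
Let $0<\gamma\le1$, $0<s\le n$ and $M\ge1$. Weighted data in the unit ball of $\R^n$ are \emph{$(\gamma,s,M)$-data} if
\begin{enumerate}
\item different classes are at distance at least $\gamma$;
\item the union of the classes can be covered by at most $M\gamma^{-s}$ balls of radius $\gamma$;
\item every ball of radius $\gamma$ has $\mu_j$-measure at most $M\gamma^s$, for each $j$.
\end{enumerate}
\end{definition}

The second condition says that the data have dimension at most $s$ at the scale of the margin. The third says that the mass is evenly spread. For fixed compact smooth $s$-manifolds with normalized volume, both hold with $M$ independent of $\gamma$. They also hold, with $s=n$, for all distributions with bounded densities.

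\section{The Quantitative Classification Problem}

\begin{definition}
The \emph{accuracy} of a Borel rule $\mathsf c:\R^n\to\{1,\dots,d\}$ is $\frac1d\sum_j\mu_j(\mathsf c^{-1}(j))$. The \emph{advantage} $\Adv_k$ of weighted data is the supremum of the accuracies of all networks with $k$ neurons in the first layer, minus $1/d$.
\end{definition}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $1\le k<n$, $d\ge2$, $0<s\le n$ and $\delta>0$, and let $\alpha$ be given by \eqref{alpha}.
\begin{enumerate}
\item[(a)] For every $M$ there is $c>0$, independent of $\gamma$, such that all $(\gamma,s,M)$-data satisfy
\[
\Adv_k\ge c\,\gamma^{\alpha+\delta}.
\]
\item[(b)] There is $M_0=M_0(n,d)$ such that for every sufficiently small $\gamma$ there are $(\gamma,s,M_0)$-data on which every Borel rule of the form $\mathsf c(Wx)$, with $W:\R^n\to\R^k$ linear, has accuracy at most
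\[
\frac1d+\gamma^{\alpha-\delta}.
\]
In particular $\Adv_k\le\gamma^{\alpha-\delta}$. Each class is a finite disjoint union of convex $n$-discs.
\end{enumerate}
\end{theorem}

A network that separates the data in the sense of \cite{HI} maps the classes into disjoint discs, and so gives a rule $\mathsf c(Wx)$ of accuracy $1$. Hence part (b) contains \cite[Theorem 7.1]{HI}. We prove (a) in Section \ref{positive} and (b) in Section \ref{negative}. Both proofs go through the projection norm.

\begin{proposition}\label{reduction}
Let $\Delta=\max_j[\mu_j-\mu_1]$. Every Borel rule $\mathsf c(Wx)$ has accuracy at most $1/d+\Delta$, and $\Adv_k\ge\Delta/(2d)$.
\end{proposition}

\begin{proof}
The sets $E_j=\{x:\mathsf c(Wx)=j\}$ partition $\R^n$, and $\mu_j(E_j)\le\mu_1(E_j)+\Delta$. This gives the first claim.

Now fix $W$ and $j\ne1$. The Hahn decomposition gives a Borel set $S\subset\R^k$ with $(\mu_j-\mu_1)(W^{-1}S)=\frac12\|W_\#(\mu_j-\mu_1)\|$. Answering $j$ when $Wx\in S$, and $1$ otherwise, has accuracy $\frac1d+\frac1{2d}\|W_\#(\mu_j-\mu_1)\|$.

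To approximate this rule, let $X$ be the image of the unit ball under $W$. Choose compact sets $S_+\subset X\cap S$ and $S_-\subset X\setminus S$ whose union omits an arbitrarily small part of $W_\#(\mu_1+\mu_j)$. For suitable $t>0$ and $b$, the map $y\mapsto\sigma(ty+b)$ is injective on $X$. Use $\sigma(tWx+b)$ as the first layer. By Urysohn's lemma and \cite{LLPS}, one more hidden layer computes a function $F$ that is positive on the image of $S_+$ and negative on the image of $S_-$. Give the labels $j$ and $1$ the logits $F$ and $-F$, and give all other labels the logit $0$.
\end{proof}

\section{Narrow Neural Networks as Classifiers}\label{positive}

We must show that some projection of $\mu_2-\mu_1$ has a large $L^1$ norm. Plancherel's theorem gives the $L^2$ norms of the projections on average. To pass from $L^2$ to $L^1$, we bound a third moment.

\subsection{Projections at a Single Frequency}

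Write $x=(y,z)\in\R^k\times\R^m$, with dual variables $(\eta,\zeta)$. Write $\eta=(\eta',\eta_k)$ and $\tau=\eta'/\eta_k\in\R^{k-1}$. For a $k\times m$ matrix $A$, let $a\in\R^m$ be its last row and let $A'$ consist of the other rows. Define
\[
u_f(A,y)=\int f(y+Az,z)\,dz .
\]
This is the density of the image of $f$ under $(y,z)\mapsto y-Az$. Therefore $\|u_f(A,\cdot)\|_1\le[f]$, and the Fourier transform of $u_f$ in $y$ is $\hat u_f(A,\eta)=\hat f(\eta,-A^T\eta)$. Since $A^T\eta=\eta_k(a+A'^T\tau)$, for every fixed $A'$ we have
\begin{equation}\label{planch}
\iint|u_f|^2\,da\,dy=(2\pi)^{-k}\iint|\hat f(\eta,\zeta)|^2|\eta_k|^{-m}\,d\eta\,d\zeta .
\end{equation}
Let $\nu$ be Lebesgue measure on the set of pairs $(A,y)$ for which all entries of $A'$ lie in $[0,1]$. For $j\in\Z^m$, let $\A_j$ be the part of this set where $a\in j+[0,1]^m$.

\begin{definition}
For $q>0$, let $\F_q$ be the set of Schwartz functions that vanish for $z$ outside some axis-parallel cube of side $1$, and whose spectrum lies in $\{q\le\eta_k\le2q,\ |\tau|_\infty\le1/2\}$. Put
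\[
\Lambda_q(f)=\|f\|_\infty^{1-\theta}(q[f])^\theta .
\]
Let $\Gamma(q)$ be the least number that is at least $1$ and satisfies
\[
\int|u_f|^3d\nu\le\Gamma(q)\,\Lambda_{q'}(f)\int|u_f|^2d\nu\qquad\text{for all }0<q'\le q\text{ and }f\in\F_{q'} .
\]
\end{definition}

For $f\in\F_q$, \eqref{planch} gives $\int|u_f|^2d\nu\asymp q^{-m}\|f\|_2^2$. Also $|u_f|\le\|f\|_\infty$, and $|u_f|\lesssim q^k[f]$ by Fourier inversion. Hence $\Gamma$ is finite, and
\begin{equation}\label{trivial}
\Gamma(q)\lesssim1+q^{(k-1)\theta}.
\end{equation}
We will show that $\Gamma$ grows more slowly than every power of $q$.

Fix a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. We use the same letter for its tensor powers. Fix also $\psi\in C_c^\infty((1/2,3))$ equal to $1$ on $[1,2]$.

\begin{lemma}\label{cut}
Let $f\in\F_q$.
\begin{enumerate}
\item Let $L\ge1$, $i\in\Z^m$ and $b\in\Z^{k-1}$. Multiplying $f$ by $\chi(Lz-i)$, or $\hat f$ by $\chi(L\tau-b)$, preserves $\F_q$. It increases $\|f\|_\infty$ and $[f]$ by at most a factor depending only on $n$.
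\item Suppose that $z$ on the support of $f$, or $\tau$ on the spectrum of $f$, stays in an axis-parallel cube of side $L\le1$. Then $\int|u_f|^3d\nu\le\Gamma(Lq)\Lambda_q(f)\int|u_f|^2d\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The support conditions are clearly preserved. The multiplier $\psi(\eta_k/q)\chi(L\tau-b)$ is the fixed test function $\psi(\eta_k)\chi(\eta'/\eta_k)$ composed with an invertible linear map. Its kernel therefore has a fixed $L^1$ norm, and \eqref{basic} applies. For the same reason
\[
\psi(\lambda/q)\chi(L\omega/\lambda-i)=\iint\kappa(r,v)\,e^{\sqrt{-1}(\lambda r+\omega\cdot v)}\,dr\,dv\qquad(\lambda\in\R,\ \omega\in\R^m)
\]
with $\|\kappa\|_1$ fixed. Taking $\lambda=\eta_k$ and $\omega=\eta_kz$ gives
\[
\chi(Lz-i)f(y,z)=\iint\kappa(r,v)\,f\big(y+(r+v\cdot z)e_k,z\big)\,dr\,dv .
\]
Each sheared copy of $f$ on the right has the same supremum norm and projection norm as $f$.

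(2) In the first case let $g(x)=f(Lx)$. Then $g\in\F_{Lq}$, $u_g(A,y)=L^{-m}u_f(A,Ly)$ and $[g]=L^{-n}[f]$. Since $(n-1)\theta=m$, we have $\Lambda_{Lq}(g)=L^{-m}\Lambda_q(f)$.

In the second case let $\tau_0$ be the center of the cube, let $T(y',y_k)=(y',Ly_k-\tau_0\cdot y')$, and let $g(y,z)=f(Ty,z)$. Then $g\in\F_{Lq}$, $\Lambda_{Lq}(g)=\Lambda_q(f)$ and $u_g(A,y)=u_f(TA,Ty)$. The substitution $(A,y)\mapsto(TA,Ty)$ fixes $A'$ and multiplies $\nu$ by a constant. In both cases we apply the definition of $\Gamma(Lq)$ to $g$.
\end{proof}

The next lemma isolates the part of $f$ that is seen on $\A_j$. Fix a Schwartz function $\varphi$ on $\R^m$ with spectrum in the unit ball and with $|\varphi|\ge1$ on $[-n,n]^m$. Define $f^j$ by
\[
\widehat{f^j}(\eta,\zeta)=\varphi(j+\zeta/\eta_k)\hat f(\eta,\zeta).
\]

\begin{lemma}\label{local}
Let $f\in\F_q$.
\begin{enumerate}
\item The $z$-support of $f^j$ lies within $1/q$ of that of $f$. Moreover $\|f^j\|_\infty\lesssim\|f\|_\infty$, $[f^j]\lesssim[f]$ and $\sum_j\|f^j\|_2^2\lesssim\|f\|_2^2$.
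\item On $\A_j$ we have $|u_f|\lesssim\kappa_q*|u_{f^j}|$, where $\kappa_q(y)=q^k(1+q|y|)^{-k-1}$ and the convolution is in $y$.
\item If $f^j\in\F_q$, then $\|f^j\|_2^2\lesssim\Gamma(q)\,q^m[f]\,\Lambda_q(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\eta$, the operation is a convolution in $z$ with a kernel supported in $|z|\le1/\eta_k$. The multiplier $\psi(\eta_k/q)\varphi(j+\zeta/\eta_k)$ is a fixed Schwartz function of $(\eta_k,\zeta)$ composed with an invertible linear map. Also $\sum_j|\varphi(j+\cdot)|^2$ is bounded. These three facts give (1).

Next, $\hat u_{f^j}(A,\eta)=\varphi(j-a-A'^T\tau)\,\hat u_f(A,\eta)$. On $\A_j$, the function
\[
\eta\longmapsto\psi(\eta_k)\chi_0(\tau)/\varphi(j-a-A'^T\tau)
\]
has uniformly bounded derivatives of each order. Here $\chi_0$ is a fixed smooth function, equal to $1$ for $|\tau|_\infty\le1/2$ and supported in $|\tau|_\infty\le1$. After dilation by $q$ its kernel is $O(\kappa_q)$, which gives (2).

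The same argument with $\varphi$ in place of $1/\varphi$ gives $\|u_{f^j}(A,\cdot)\|_1\lesssim(1+|a-j|)^{-m-1}[f]$ on the support of $\nu$. Thus $u=u_{f^j}$ satisfies $\int|u|\,d\nu\lesssim[f]$. By Cauchy--Schwarz,
\[
\Big(\int|u|^2d\nu\Big)^2\le\int|u|\,d\nu\int|u|^3d\nu\lesssim[f]\,\Gamma(q)\Lambda_q(f)\int|u|^2d\nu ,
\]
and (3) follows.
\end{proof}

\subsection{Transverse Pairs}

In this subsection $k\ge2$ and $K\ge4$, and implied constants may depend on $K$. We call $g_1,g_2\in\F_q$ \emph{transverse} if their $z$-supports lie in $[-1,1]^m$, the projections of these supports to some coordinate axis are at least $1/K$ apart, and the sets of values of $\tau$ on their spectra are at least $1/K$ apart.

\begin{proposition}\label{broad}
Let $q\ge2$ and $0<\beta<1$. Let $g_1,g_2\in\F_q$ be transverse, and put $E=\|g_1\|_2^2+\|g_2\|_2^2$. Suppose that
\[
\|g_i\|_\infty\lesssim1,\qquad q[g_i]\lesssim\beta\quad(i=1,2),\qquad E\lesssim\Gamma(q)\,q^{m-1}\beta^{1+\theta}.
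\]
Then for every $j$,
\[
\int_{\A_j}|u_{g_1}|^2|u_{g_2}|\,d\nu\lesssim(\log q)\,\Gamma(q)^{1/2}\beta^\theta q^{-m}E .
\]
\end{proposition}

We write $u_i=u_{g_i}$ and $\Gamma=\Gamma(q)$, and we treat $m\ge2$ and $m=1$ separately.

\begin{proof}[Proof for $m\ge2$]
By Cauchy--Schwarz and \eqref{planch}, it is enough to show that
\begin{equation}\label{goal}
I:=\int_{\A_j}|u_1u_2|^2d\nu\lesssim\Gamma\beta^{2\theta}q^{-m}E .
\end{equation}

\emph{Step 1: reduction to lines.} We may assume that the $z$-supports are separated in the first coordinate. Points $z_1,z_2$ of the two supports can be written uniquely as $z_i=(r_i,p+r_ic)$ with $p,c\in\R^{m-1}$. The parameter $l=(p,c)$ of the line through them stays in a bounded set, and $dz_1dz_2=|r_1-r_2|^{m-1}dr_1dr_2\,dl$. Hence $u_1u_2=\int B_l\,dl$, where
\[
B_l(A,y)=\iint g_1(y+Az_1,z_1)\,g_2(y+Az_2,z_2)\,|r_1-r_2|^{m-1}dr_1dr_2 .
\]
Regard $(y,A)$ as a $k\times(m+1)$ matrix. The spectrum of $B_l$ consists of matrices
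\[
\Xi=\eta^{(1)}\otimes(1,z_1)+\eta^{(2)}\otimes(1,z_2),
\]
where $\eta^{(i)}$ is a $y$-frequency of $g_i$, and $z_i$ lies on the line $l$ and in the $z$-support of $g_i$.

Suppose that such matrices $\Xi$ and $\Xi^*$, for lines $l$ and $l^*=(p^*,c^*)$, satisfy $|\Xi-\Xi^*|\le2$. By the separation in $\tau$, there are vectors $w_1,w_2$ of length $O(1/q)$ with $w_i\cdot\eta^{(i')}=\delta_{ii'}$. So $(1,z_i)=\Xi^Tw_i$ lies within $O(1/q)$ of the row space of $\Xi^*$. The linear map $(z_0,r,\tilde z)\mapsto\tilde z-z_0p^*-rc^*$ vanishes on that row space. It follows that $|p-p^*+r_i(c-c^*)|\lesssim1/q$ for $i=1,2$. Since $|r_1-r_2|\ge1/K$, we get $|l-l^*|\lesssim1/q$.

Let $w(A)$ be a translate of a fixed Schwartz function, with spectrum in the unit ball and $|w|\ge1$ on $\A_j$. Split the range of $l$ into cubes $Q$ of side $1/q$. We have just shown that the spectra of the functions $w\int_QB_l\,dl$ have bounded overlap. Plancherel's theorem, followed by Cauchy--Schwarz on each $Q$, gives
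\[
I\lesssim q^{2-2m}\int\|wB_l\|_{L^2(dA\,dy)}^2\,dl .
\]
Choose $\vartheta\in C_c^\infty(\R\setminus\{0\})$ equal to $|r|^{m-1}$ for $1/K\le|r|\le2$. For $V\in\R^k$ put
\[
T(x;V,c)=\int g_1\big(x+r(V,1,c)\big)\vartheta(r)\,dr .
\]
Then $B_l=\int g_2(x)T(x;V,c)\,dr_2$, with $x=(y+Az_2,z_2)$ and $V=A(1,c)^T$. Apply Cauchy--Schwarz in $r_2$. For fixed $A$ and $c$, the substitution $(y,r_2,p)\mapsto x$ preserves measure. The image of $|w|^2dA$ under $A\mapsto V$ has density $O((1+|V'|)^{-k})$, where $V'$ consists of the first $k-1$ coordinates of $V$. With $\Phi=|g_2|^2$ we obtain
\begin{equation}\label{lines}
I\lesssim q^{2-2m}\int\Phi S,\qquad S(x)=\int_{|c|\lesssim1}\int|T(x;V,c)|^2(1+|V'|)^{-k}\,dV\,dc .
\end{equation}

\emph{Step 2: three bounds.} We claim that
\begin{equation}\label{three}
\int\Phi S\lesssim E\,\min\big\{q^{-1},\ E,\ (\beta/q)^{2/n}E^{1-2/n}\big\}.
\end{equation}

The function $T(\cdot\,;V,c)$ is obtained from $g_1$ by the Fourier multiplier $\hat\vartheta(-\eta\cdot V-\zeta\cdot(1,c))$. The integral of its squared modulus over $V_k$ is $O(1/q)$. Hence $\int S\lesssim E/q$, and $\Phi\lesssim1$ gives the first bound.

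Cauchy--Schwarz in $r$ and the substitution $(V,c,r)\mapsto x+r(V,1,c)$ give $S\lesssim E$. This is the second bound.

For the third, write $\vartheta(r)=|r|^{n-2}\int h(t)e^{itr}dt$ with $h\in L^1$. By Cauchy--Schwarz in $t$, we may replace $\vartheta(r)$ by $|r|^{n-2}$ and $g_1$ by a modulation $g$ of $g_1$ in the first $z$-coordinate. This does not change the support, the range of $\eta$, or the $L^2$ norm, and $|\hat g|\lesssim\beta/q$ by \eqref{basic}. Move the first $z$-coordinate to the last place and write $v=(V,c)\in\R^{n-1}$. For $x$ in the support of $\Phi$, we must bound the $L^2(dv)$ norm of
\[
T_x(v)=\int g\big(x+r(v,1)\big)|r|^{n-2}dr .
\]
Only $1/K\le|r|\le2$ contributes. So $T_x$ is a Schwartz function, and the $k$-th coordinate on its spectrum is $O(q)$. Let $e\in\HH_{n-1}$, $t\in\R$ and $\xi=(e,-t)\in\HH_n$. The substitution $\tilde x=x+r(v,1)$ has Jacobian $|r|^{n-1}$, and $\xi\cdot(\tilde x-x)=r(e\cdot v-t)$. Therefore
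\[
RT_x(e,t)=Rg(\xi,\xi\cdot x).
\]
By \eqref{polar} in dimension $n-1$ and Plancherel's theorem, $\|T_x\|_2^2\lesssim q^{n-2}\int_{\HH_n}|Rg(\xi,\xi\cdot x)|^2d\xi$. Integrating against $\Phi$ gives
\begin{equation}\label{radon}
\int\Phi(x)\|T_x\|_2^2\,dx\lesssim q^{n-2}\int_{\HH_n}P(\xi)\,\sup_tR\Phi(\xi,t)\,d\xi,\qquad P(\xi)=\int_q^{2q}|\hat g(\lambda\xi)|^2d\lambda .
\end{equation}
We have $P\lesssim\beta^2/q$, and $\int P\lesssim q^{1-n}E$ by \eqref{polar}. Hence $\|P\|_2\lesssim q^{-n/2}\beta E^{1/2}$. Since $n>2$, for every $\rho>0$ Fourier inversion and Cauchy--Schwarz give
\[
\sup_tR\Phi(\xi,t)\lesssim\rho\|\Phi\|_1+\rho^{-(n-2)/2}\Big(\int|\hat\Phi(\lambda\xi)|^2|\lambda|^{n-1}d\lambda\Big)^{1/2}.
\]
By \eqref{polar}, the last factor has $L^2(\HH_n)$ norm $\lesssim\|\Phi\|_2\lesssim E^{1/2}$. So \eqref{radon} is at most a constant times
\[
E\Big(\frac\rho q\,E+\frac\beta q\Big(\frac q\rho\Big)^{(n-2)/2}\Big).
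\]
The choice $\rho/q=(\beta/(qE))^{2/n}$ gives the third bound.

\emph{Step 3: comparison of exponents.} Insert the hypothesis on $E$ into the minimum in \eqref{three}. Since $\Gamma\ge1$, \eqref{lines} becomes
\[
I\lesssim\Gamma q^{-m}E\,\min\big\{q^{1-m},\ q\beta^{1+\theta},\ q^{1-2m/n}\beta^{1+\theta(1-2/n)}\big\}.
\]
Write $q=\beta^{-t}$. The first entry is at most $\beta^{2\theta}$ if $t\ge2\theta/(m-1)$, and the second is at most $\beta^{2\theta}$ if $t\le1-\theta$. The third entry equals $\beta^{2\theta+e(t)}$, where $e$ is affine and
\[
e(1-\theta)=\frac2n\big(m-(m+1)\theta\big),\qquad e\Big(\frac{2\theta}{m-1}\Big)=1-\frac{m(m+1)}{m-1}\cdot\frac{n-2}{n(n-1)} .
\]
The first value is nonnegative because $n-1\ge m+1$. The second is nonnegative because $N(N-1)/(N-2)$ is nondecreasing on the integers $N\ge3$, and $3\le m+1\le n$. So $e\ge0$ between the two points. This covers all remaining $t$ and proves \eqref{goal}.
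\end{proof}

\begin{proof}[Proof for $m=1$]
Now $z\in\R$ and $A\in\R^k$. Let $w(A')\ge0$ be a Schwartz function with spectrum in the unit ball and with $w\ge1$ on $[0,1]^{k-1}$. Put $d\tilde\nu=w(A')\,dA\,dy$. The shear $f(y,z)\mapsto f(y+A_0z,z)$ preserves $\F_q$, $\Lambda_q$ and the $L^2$ norm, and it translates $u_f$ in $A$. Summing over unit cubes in $A'$, we get
\begin{equation}\label{weighted}
\int|u_f|^3d\tilde\nu\lesssim\Gamma\,\Lambda_q(f)\,q^{-1}\|f\|_2^2\qquad(f\in\F_q).
\end{equation}
Let $\Phi=|g_2|$. Since $|u_2|\le u_\Phi$, it is enough to bound
\[
\int|u_1|^2u_\Phi\,d\tilde\nu=\int H\Phi,\qquad H(y,z)=\int|u_1(A,y-Az)|^2w(A')\,dA .
\]
The functions $H(\cdot,z)$ are bounded in $L^1\cap L^\infty$ and have spectrum in $|\eta_k|\le q$. So we may replace $\Phi$ by $\sum_\rho\Phi_\rho$, summed over $\rho=1,2,4,\ldots$ with $\rho<2q$. Here $\Phi_1$ is the Fourier restriction of $\Phi$ to $|\eta_k|\le1$, and for $\rho\ge2$, $\Phi_\rho$ is its restriction to $\rho/2<|\eta_k|\le\rho$. These restrictions do not enlarge the $z$-support.

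Fix $\rho$. Split $g_1=\sum_bh_b$ with the multipliers $\chi(\rho\tau-b)$, and write $U_b=u_{h_b}$. Then $H=\sum H_{bb^*}$, where $H_{bb^*}$ has $U_b\overline{U_{b^*}}$ in place of $|u_1|^2$. Let $z$ be in the $z$-support of $g_2$. The Fourier transform of $H_{bb^*}(\cdot,z)$ at $\omega$ is an integral, over the pairs with $\eta-\eta^*=\omega$, of
\[
\int e^{-iz\eta\cdot A}\hat U_b(A,\eta)\ \overline{e^{-iz\eta^*\cdot A}\hat U_{b^*}(A,\eta^*)}\ w(A')\,dA .
\]
By transversality the first factor, as a function of $A$, has spectrum in $\{r\eta:1/K\le|r|\le2\}$. The same holds for the conjugated factor with $\eta^*$. So the integral vanishes unless $|r\eta-r^*\eta^*|\le1$ for some such $r,r^*$. Apply to this inequality the linear map $(\xi',\xi_k)\mapsto\xi'-\xi_k\tau$, which annihilates $\eta$. We obtain
\[
|\tau-\tau^*|\lesssim1/q,\qquad|\omega'-\omega_k\tau|\lesssim1 .
\]
Thus only the terms with $|b-b^*|\lesssim1$ contribute to $\int H\Phi_\rho$. In them we may replace $\Phi_\rho$ by its Fourier restriction $\Phi_{\rho,b}$ to the $y$-frequencies with $|\omega'-\omega_kb/\rho|\le C$, for a suitable constant $C$. Consequently
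\begin{equation}\label{caps}
\Big|\int H\Phi_\rho\Big|\le\sum_{|b-b^*|\lesssim1}\int\|U_b(A,\cdot)\|_2\,\|U_{b^*}(A,\cdot)\|_2\,\|u_{\Phi_{\rho,b}}(A,\cdot)\|_\infty\,w(A')\,dA .
\end{equation}

The $y$-frequencies of $\Phi_{\rho,b}$ lie in a set of measure $O(\rho)$. For $\rho=1$ this gives $|u_{\Phi_{1,b}}|\lesssim\int\|\Phi(\cdot,z)\|_2\,dz\lesssim E^{1/2}$, so \eqref{caps} is $O(q^{-1}E^{3/2})$.

For $\rho\ge2$ it gives $\|u_{\Phi_{\rho,b}}(A,\cdot)\|_\infty^2\lesssim\rho\|u_{\Phi_{\rho,b}}(A,\cdot)\|_2^2$. The frequency sets have bounded overlap as $b$ varies, so by \eqref{planch}
\[
\sum_b\int\|u_{\Phi_{\rho,b}}(A,\cdot)\|_\infty^2\,w(A')\,dA\lesssim\sum_b\|\Phi_{\rho,b}\|_2^2\lesssim E .
\]
On the other hand $\|U_b(A,\cdot)\|_2^4\le\|U_b(A,\cdot)\|_1\|U_b(A,\cdot)\|_3^3$. Lemma \ref{cut}(1) and \eqref{weighted} therefore give
\[
\sum_b\int\|U_b(A,\cdot)\|_2^4\,w(A')\,dA\lesssim\frac\beta q\cdot\Gamma\beta^\theta q^{-1}E .
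\]
By Cauchy--Schwarz, \eqref{caps} is $O\big(q^{-1}E\,(\Gamma\beta^{1+\theta})^{1/2}\big)$. The hypothesis on $E$ gives the same bound for $\rho=1$. There are $O(\log q)$ values of $\rho$, and $\beta^{(1+\theta)/2}\le\beta^\theta$. This finishes the proof.
\end{proof}

\subsection{The Third Moment and the Advantage}

\begin{theorem}\label{moment}
For every $\delta>0$ we have $\Gamma(q)\le C(n,\delta)\,q^\delta$ for all $q\ge1$.
\end{theorem}

\begin{proof}
For $k=1$ this is \eqref{trivial}. Let $k\ge2$, $K\ge4$, $q\ge K^2$ and $0\ne f\in\F_q$. We may assume that $\|f\|_\infty=1$ and, after a translation, that the $z$-support lies in $[-\frac12,\frac12]^m$. Put $\beta=q[f]$, so that $\Lambda_q(f)=\beta^\theta$. If $\beta\ge1$, then $|u_f|\le\Lambda_q(f)$ and $f$ satisfies the third moment inequality with constant $1$. Assume that $\beta<1$.

Let $f_{ib}$ be obtained from $f$ by the two commuting cutoffs $\chi(Kz-i)$ and $\chi(K\tau-b)$. Write $u_{ib}=u_{f_{ib}}$, $u_{i\bullet}=\sum_bu_{ib}$ and $u_{\bullet b}=\sum_iu_{ib}$. At a given point, let $(i_0,b_0)$ maximize $|u_{ib}|$. Let $X$ and $Y$ be the sets of indices within $\ell^\infty$ distance $3$ of $i_0$ and $b_0$ respectively. Then
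\[
u_f=\sum_{i\in X}u_{i\bullet}+\sum_{b\in Y}u_{\bullet b}-\sum_{i\in X,\,b\in Y}u_{ib}+\sum_{i\notin X,\,b\notin Y}u_{ib}.
\]
It follows that
\[
|u_f|^3\le C\Big(\sum_i|u_{i\bullet}|^3+\sum_b|u_{\bullet b}|^3+\sum_{i,b}|u_{ib}|^3\Big)+C_K\sum_{\substack{|i-i^*|_\infty\ge4\\|b-b^*|_\infty\ge4}}|u_{ib}|^2|u_{i^*b^*}| ,
\]
where $C$ does not depend on $K$. In each of the first three sums, the squared $L^2$ norms of the pieces of $f$ add up to at most $\|f\|_2^2$. By Lemma \ref{cut} and \eqref{planch}, these sums contribute at most $C_1\Gamma(2q/K)\beta^\theta\int|u_f|^2d\nu$, with $C_1\ge1$ independent of $K$.

Consider a term of the last sum, and integrate it over $\A_j$. By Lemma \ref{local}(2) and Jensen's inequality, the result is at most a constant times the supremum of $\int_{\A_j}|u_{g_1}|^2|u_{g_2}|\,d\nu$, where $g_1$ and $g_2$ range over the translates in $y$ of $f_{ib}^j$ and $f_{i^*b^*}^j$. Their $z$-supports lie in cubes of side $2/K+2/q\le1$, and are separated in one coordinate by $2/K-2/q\ge1/K$. So $g_1,g_2$ are transverse members of $\F_q$. By Lemmas \ref{cut}(1) and \ref{local}, they satisfy the hypotheses of Proposition \ref{broad}. Summing its conclusion over $j$ with Lemma \ref{local}(1), we find that the last sum contributes at most $C_K(\log q)\Gamma(q)^{1/2}\beta^\theta\int|u_f|^2d\nu$.

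These bounds increase with $q$, and frequencies below $K^2$ are covered by \eqref{trivial}. Hence for $q\ge K^2$,
\[
\Gamma(q)\le C_1\Gamma(2q/K)+C_K(\log q)\Gamma(q)^{1/2}.
\]
As $\Gamma(q)$ is finite, this gives $\Gamma(q)\le2C_1\Gamma(2q/K)+C_K^2\log^2q$. By iteration,
\[
\Gamma(q)\le C_K'\,q^{\log(2C_1)/\log(K/2)}\log^2q .
\]
It remains to take $K$ large.
\end{proof}

We record the consequence that we need.

\begin{proposition}\label{interp}
Let $G$ be smooth and supported in the ball of radius $2$. For $Q\ge2$ and $\delta>0$,
\[
\int_{|\xi|\le Q}|\hat G|^2\le C(n,\delta)\,Q^{n\theta+\delta}\,[G]^{1+\theta}\,\|G\|_\infty^{1-\theta}.
\]
\end{proposition}

\begin{proof}
After a dilation we may assume that the support lies in the ball of radius $1/4$. Since $|\hat G|\le[G]\lesssim\|G\|_\infty$, the region $|\xi|\le6$ satisfies the bound.

Fix a test function $\omega$ supported in $\{1\le\eta_k\le2,\ |\tau|_\infty\le1/2\}$ and equal to $1$ near $\frac32e_k$. For $q\ge4$ define $\hat f=\omega(\eta/q)\hat G$. Then $f$ and $f^0$ belong to $\F_q$, and $[f]\lesssim[G]$, $\|f\|_\infty\lesssim\|G\|_\infty$. Lemma \ref{local}(3) gives
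\[
\|f^0\|_2^2\lesssim\Gamma(q)\,q^{n\theta}[G]^{1+\theta}\|G\|_\infty^{1-\theta}.
\]
We have $|\widehat{f^0}|\ge|\hat G|$ on a ball of radius $c_nq$ about $\frac32qe_k$. The same argument applies to every rotation of $G$, and $O(\log Q)$ such balls cover $6\le|\xi|\le Q$. Now apply Theorem \ref{moment} with $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Here constants may depend on $M$ and on a small number $\epsilon\in(0,1)$. Fix a smooth probability density $\kappa$ supported in the ball of radius $1/3$, and let
\[
G=(\mu_2-\mu_1)*\gamma^{-n}\kappa(\cdot/\gamma).
\]
The three conditions of Definition \ref{data} give, in order,
\[
\|G\|_1=2,\qquad|\operatorname{supp}G|\lesssim\gamma^{n-s},\qquad\|G\|_\infty\lesssim\gamma^{s-n}.
\]
The first two imply $\|G\|_2^2\gtrsim\gamma^{s-n}\ge1$. We have $|\hat G(\xi)|\le2|\hat\kappa(\gamma\xi)|$, and $\hat\kappa$ decays rapidly. So if $C$ is large, at least half of $\int|\hat G|^2$ comes from $|\xi|\le Q:=C\gamma^{-1-\epsilon}$. Since $[G]\le\Delta$, Proposition \ref{interp} gives
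\[
\gamma^{s-n}\lesssim\gamma^{-(1+\epsilon)(n\theta+\epsilon)}\,\Delta^{1+\theta}\,\gamma^{(s-n)(1-\theta)}.
\]
Thus $\Delta^{1+\theta}\gtrsim\gamma^{s\theta+(n+2)\epsilon}$. Take $(n+2)\epsilon\le\delta$ and apply Proposition \ref{reduction}.
\end{proof}

\section{Shape of Data and Narrow Neural Networks}\label{negative}

We now build the data that attain the exponent. They consist of thin plates, each made of layers with different labels. A first layer can tell the labels in a plate apart only if its kernel is almost parallel to that plate. We arrange the plates so that they are disjoint, and so that no kernel is almost parallel to many of them.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Fix an integer $\ell\ge\max\{n,4n/\delta\}$ and put $P=\ell m$. Let $B$ be a large integer, and put $J=B^\ell$ and $N=J^{m-1}$. Implied constants may now depend on $n$, $d$ and $\ell$, but not on $B$. Write $x=(x',x_n)\in\R^{n-1}\times\R$.

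\emph{Step 1: layers.} Let $I_j$ be the set of integers $0\le i<d^P$ whose base-$d$ digit sum is congruent to $j$ modulo $d$. For every $d$-th root of unity $\omega\ne1$, the polynomial
\[
\sum_{j=1}^d\omega^j\sum_{i\in I_j}X^i=\prod_{l=0}^{P-1}\sum_{e=0}^{d-1}\omega^eX^{ed^l}
\]
vanishes to order at least $P$ at $X=1$. Hence the sets $I_j$ have equal power sums in every degree below $P$.

Fix a smooth probability density $h$ with support $[0,1/2]$, and let $h_j(t)=d\sum_{i\in I_j}h(d^Pt-i)$. These are probability densities on $[0,1]$, bounded by $d\|h\|_\infty$, and their moments of order below $P$ agree. Therefore $h_j-h_1=H_j^{(P)}$ for a smooth function $H_j$ supported in $[0,1]$. The intervals that make up the supports of the $h_j$ are at least $d^{-P}/2$ apart.

\emph{Step 2: a stack of plates.} Choose $v_1,\dots,v_\ell\in\R^{n-1}$ of length $1/\ell$, any $n-1$ of which are linearly independent. Write an integer $0\le i<J$ in base $B$ as $i=\sum_{l=1}^\ell i_lB^{\ell-l}$, and define
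\[
p_i=\sum_{l=1}^\ell i_lB^{-l}v_l,\qquad\xi_i=(-p_i,1).
\]
Then $|p_i|\le1$. As $i$ runs from $0$ to $J-1$, the digit $i_l$ has total variation at most $2B^l$. Hence $\sum_i|p_{i+1}-p_i|\le2$. Put $t_0=0$ and $t_{i+1}=t_i+2/J+|p_{i+1}-p_i|$, so that $0\le t_i\le4$.

Fix a smooth probability density $\phi$ whose support is the closed unit ball of $\R^{n-1}$. On plate $i$, label $j$ has the probability density
\[
g_{ij}(x)=J\,\phi(x')\,h_j\big(J(\xi_i\cdot x-t_i)\big).
\]
Its support is a union of sheared cylinders, which we call layers. Over every $x'$ in the unit ball, plate $i+1$ begins at least $1/J$ above the end of plate $i$. All slopes are at most $1$, so distinct layers are at distance at least $d^{-P}/(4J)$. The stack lies in the ball of radius $7$. The densities $J^{-1}\sum_ig_{ij}$ are bounded in terms of $n$ and $d$ alone.

We claim that for every unit vector $w=(w',w_n)$,
\begin{equation}\label{few}
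\#\{i:|\xi_i\cdot w|\le B/J\}\lesssim B^{n-1}.
\end{equation}
If $|w'|<1/2$, the set is empty for large $B$. Otherwise, by compactness and the choice of the $v_l$, we have $|v_l\cdot w'|\gtrsim1$ for all but at most $n-2$ indices $l$. Choose the digits of $i$ in the order $i_1,i_2,\dots$. For $l<\ell$ we have $B/J\le B^{-l}$, and the digits after $i_l$ change $p_i\cdot w'$ by at most $B^{-l}$. So the earlier digits confine $i_l\,v_l\cdot w'$ to an interval of length $4$. This leaves $O(1)$ choices for $i_l$, unless $l$ is exceptional or $l=\ell$. In those cases there are at most $B$ choices. This proves \eqref{few}.

\emph{Step 3: many stacks.} For $r=c_nN^{-1/n}$ with $c_n$ small, the unit ball contains $N$ balls of radius $7r$ at mutual distance at least $r$. In the $b$-th ball place a copy of the stack, scaled by $r$ and rotated by $O_b$. Let $\mu_j$ be the average of the resulting $NJ=J^m$ plate distributions for label $j$. The densities of the $\mu_j$ are bounded by some $M_1(n,d)$, and the distance between different classes is at least
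\begin{equation}\label{margin}
\frac{rd^{-P}}{4J}\asymp J^{-(n+m-1)/n}.
\end{equation}

Let $Z\subset\R^n$ be an $m$-dimensional subspace, with orthogonal projection $\Pi_Z$. Call the plate $(b,i)$ \emph{visible} for $Z$ if $|\Pi_ZO_b\xi_i|\le B/J$. We claim that the rotations can be chosen so that, for every $Z$, only $O(B^m)$ stacks contain a visible plate.

Choose the $O_b$ independently and uniformly. Fix $Z$, and let $X_Z$ be the number of $b$ for which $|\Pi_ZO_b\xi_i|\le2B/J$ for some $i$. Since $|\xi_i|\ge1$, each $b$ is counted with probability $O(J(B/J)^m)=O(B^m/N)$. Therefore $\mathbb Ee^{X_Z}\le e^{CB^m}$, and
\[
\mathbb P\big(X_Z>(C+1)B^m\big)\le e^{-B^m}.
\]
The orthogonal projections of rank $m$ have a $1/(2J)$-net in operator norm with $O(J^{n^2})$ elements. For large $B$ we can therefore fix rotations with $X_Z\le(C+1)B^m$ on the whole net. Since $|\xi_i|\le2$, the claim follows for every $Z$.

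Apply \eqref{few} in stack $b$ with any unit vector $w\in O_b^{-1}Z$. We conclude that for every $Z$, only $O(B^{m+n-1})$ plates are visible.

\emph{Step 4: the other plates.} Given $W:\R^n\to\R^k$, choose an $m$-dimensional subspace $Z\subset\ker W$. Consider a plate that is not visible for $Z$, in the original coordinates of its stack. Let $F$ be a Borel function of $Wx$ with $|F|\le1$, written in the same coordinates. Then $F$ is constant along a unit vector $w$ with $|\xi_i\cdot w|>B/J$. Integrating by parts $P$ times on each line parallel to $w$, we get
\[
\Big|\int(g_{ij}-g_{i1})F\Big|\le|J\xi_i\cdot w|^{-P}\int J\,\big|\partial_{w'}^P\phi(x')\big|\,\big|H_j\big(J(\xi_i\cdot x-t_i)\big)\big|\,dx\lesssim B^{-P}=J^{-m}.
\]
For a visible plate the left side is at most $2$. Averaging over the $J^m$ plates gives
\begin{equation}\label{small}
[\mu_j-\mu_1]\lesssim B^{m+n-1}J^{-m}\le J^{2n/\ell}J^{-m}.
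\end{equation}

\emph{Step 5: the scale.} Let $\gamma$ be small and put $\gamma_0=\gamma^{s/n}$. Take the largest $B$ for which the left side of \eqref{margin} is at least $\gamma_0$. Then $J^{n+m-1}\asymp\gamma^{-s}$. In particular $J^{-m}\asymp\gamma^\alpha$ and $J\lesssim1/\gamma$.

Shrink the data by the factor $\gamma/\gamma_0\le1$. The margin is now at least $\gamma$. The data lie in a ball of radius $\gamma/\gamma_0$, which can be covered by $C_n\gamma^{-s}$ balls of radius $\gamma$. Each ball of radius $\gamma$ has measure at most $C_nM_1\gamma_0^n=C_nM_1\gamma^s$. So we have $(\gamma,s,M_0)$-data with $M_0=M_0(n,d)$.

Taking images of measures under a dilation does not change the projection norm. So \eqref{small} gives $\Delta\lesssim\gamma^{\alpha-\delta/2}$, and $\Delta\le\gamma^{\alpha-\delta}$ for small $\gamma$. Proposition \ref{reduction} completes the proof.
\end{proof}

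We close with three observations.

\begin{enumerate}
\item The components of these data are convex. No class encloses or links another, in contrast with the examples of \cite{HI,Yang}. The topology of the data alone therefore does not tell us whether a narrow first layer is safe.
\item For $s=n$, the exponent is $1$ when $k=n-1$ and $n/2$ when $k=1$. For a fixed number $m$ of missing neurons it equals $mn/(n+m-1)$, which tends to $m$ as $n$ grows.
\item Theorem \ref{main} determines the exponent, but not the factor $\gamma^{o(1)}$. For $k\ge2$, our proof of part (a) uses condition (3) of Definition \ref{data}. The dimension $s$ is measured only at the scale of the margin, and we do not claim that $\alpha$ is optimal within the smaller class of smooth $s$-manifolds.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BG} S. G. Bobkov and F. G\"otze, \emph{Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance}, arXiv:2412.10276.

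\bibitem{BoGu} J. Bourgain and L. Guth, \emph{Bounds on oscillatory integral operators based on multilinear estimates}, Geom. Funct. Anal. 21 (2011), 1239--1295.

\bibitem{BLPR} S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn, \emph{Adversarial examples from computational constraints}, ICML, 2019.

\bibitem{Cai} Y. Cai, \emph{Achieve the minimum width of neural networks for universal approximation}, arXiv:2209.11395.

\bibitem{CFMW} G. Carlier, A. Figalli, Q. M\'erigot and Y. Wang, \emph{Sharp comparisons between sliced and standard 1-Wasserstein distances}, arXiv:2510.16465.

\bibitem{DW} C. Demeter and S. Wu, \emph{Restriction and decoupling estimates for the hyperbolic paraboloid in $\R^3$}, arXiv:2505.09037.

\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart, \emph{Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures}, FOCS, 2017.

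\bibitem{GMO} L. Guth, D. Maldague and C. Oh, \emph{$l^2$ decoupling theorem for surfaces in $\R^3$}, preprint, 2024.

\bibitem{GWZ} L. Guth, H. Wang and R. Zhang, \emph{A sharp square function estimate for the cone in $\R^3$}, Ann. of Math. 192 (2020), 551--581.

\bibitem{HI} M. Hajij and K. Istvan, \emph{Topological deep learning: classification neural networks}, arXiv:2102.08354.

\bibitem{HS} B. Hanin and M. Sellke, \emph{Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278.

\bibitem{Johnson} J. Johnson, \emph{Deep, skinny neural networks are not universal approximators}, ICLR, 2019.

\bibitem{LLPS} M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks 6 (1993), 861--867.

\bibitem{NMH} Q. Nguyen, M. C. Mukkamala and M. Hein, \emph{Neural networks should be wide enough to learn disconnected decision regions}, ICML, 2018.

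\bibitem{NWS} J. Niles-Weed and J. Shkrob, \emph{Nearly sharp comparison results for sliced and max-sliced Wasserstein distances}, arXiv:2608.13374.

\bibitem{OS} D. M. Oberlin and E. M. Stein, \emph{Mapping properties of the Radon transform}, Indiana Univ. Math. J. 31 (1982), 641--650.

\bibitem{Prouhet} E. Prouhet, \emph{M\'emoire sur quelques relations entre les puissances des nombres}, C. R. Acad. Sci. Paris 33 (1851), 225.

\bibitem{RL} J. Ren and L.-H. Lim, \emph{Low-dimensional topology of deep neural networks}, arXiv:2606.31856.

\bibitem{TM} F. Terzioglu and R. Murray, \emph{Stability of the $k$-plane transform on measures and H\"older-type comparisons of Wasserstein metrics}, arXiv:2605.00375.

\bibitem{Yang} X.-S. Yang, \emph{Dimensionality reduction and width of deep neural networks based on topological degree theory}, arXiv:2511.06821.

\bibitem{Zaitsev} A. Yu. Zaitsev, \emph{Instability of the inversion of the Radon transform}, J. Math. Sci. 88 (1998), 53--58.

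\bibitem{Zighem} A. Zighem, \emph{Sharp comparisons of Wasserstein distances with their sliced variants}, arXiv:2612.02888.

\end{thebibliography}

\end{document}
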